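\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stability of Parametric Quadratically Constrained Nonconvex Quadratic Programs in Hilbert Spaces without the Legendre Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We consider the minimization of an arbitrary continuous quadratic function under finitely many convex quadratic constraints in a Hilbert space, with all data subject to perturbation. Without assuming that the objective is given by a Legendre form, we find necessary and sufficient conditions for upper semicontinuity and for lower semicontinuity of the global solution map, for continuity of the optimal value, and for solvability of all nearby problems. The last property alone forces the solution map to be upper H\"older continuous.
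\end{quote}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, not necessarily separable, with closed unit ball $\mathbb B$. Operators are linear and bounded. Fix $m\ge1$ and let $\Omega$ be the set of tuples
$$\omega=(T,c,T_1,\dots,T_m,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m)$$
in which $T,T_1,\dots,T_m$ are self-adjoint operators, $T_1,\dots,T_m$ are positive semidefinite, $c,c_i\in\HH$ and $\alpha_i\in\R$. Distances in $\Omega$ are measured by the maximum of the norms of the components. Neighborhoods are relative to $\Omega$, so perturbed constraints remain convex. Each $\omega$ defines the problem
\begin{equation}\label{QP}
\begin{cases}
\min\ f(x,\omega):=\frac12\ip{x}{Tx}+\ip{c}{x}\\
\text{s.t. } g_i(x,\omega):=\frac12\ip{x}{T_ix}+\ip{c_i}{x}+\alpha_i\le0,\quad i=1,\dots,m.
\end{cases}\tag{$QP_\omega$}
\end{equation}
We write $F(\omega)$ for its feasible set, $\Sol(\omega)$ for its set of global solutions, and $\varphi(\omega)\in[-\infty,+\infty]$ for its optimal value. The associated recession problem is
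\begin{equation}\label{QPR}
\min\{\tfrac12\ip{v}{Tv}: T_iv=0,\ \ip{c_i}{v}\le0,\ i=1,\dots,m\}.\tag{$QPR_\omega$}
\end{equation}
For $\lambda\in\R^m$ put $T(\lambda)=T+\sum_i\lambda_iT_i$ and $c(\lambda)=c+\sum_i\lambda_ic_i$.

In Euclidean spaces, the stability of quadratic programs is treated by Lee, Tam and Yen \cite{LTY} for linear constraints and by Tam and Nghi \cite{TN} for convex quadratic constraints; see \cite{WH2} for a recent account. H\"older estimates for solution maps are known for polynomial problems \cite{JLLP} and for least squares problems on a ball \cite{WH1}, also in finite dimensions. General results in infinite dimensions, such as those in \cite{BS}, give sufficient conditions that rest on compactness or growth hypotheses.

The closest work to ours is that of Dong \cite{Dong}, who assumes that $\ip{x}{Tx}$ is a Legendre form. Under this assumption he shows that $\Sol(\cdot)$ is lower semicontinuous exactly when Slater's condition holds, $\Sol\eqref{QPR}=\{0\}$, and the solution is unique. He also shows that this is equivalent to continuity of $\Sol(\cdot)$, and to uniqueness together with continuity, or Lipschitz continuity, of $\varphi$ \cite[Theorems 2.2 and 3.2]{Dong}. For upper semicontinuity he gives a condition that is sufficient but not necessary. In infinite dimensions the Legendre assumption is restrictive. It excludes linear and concave objectives, compact operators $T$, and every $T$ of infinite negative index. Yet examples in \cite{Dong} show that it cannot simply be deleted.

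We determine what replaces it for an arbitrary $T$. The recession condition has to hold uniformly, and the Legendre property is needed precisely for the operators $T(\lambda)$, where $\lambda$ runs through the limits of gradients of $\varphi$ with respect to $(\alpha_1,\dots,\alpha_m)$. Together with Slater's condition, these two conditions are necessary and sufficient for all problems near \eqref{QP} to have solutions, and they imply a H\"older estimate (Theorem \ref{th:solv}). The main step is necessity, for which we construct small perturbations with a finite but unattained infimum. We deduce a version of Dong's equivalence theorem with no assumption on $T$ and with two new equivalent statements (Theorem \ref{th:main}). We also characterize upper semicontinuity (Theorem \ref{th:usc}); we know of no earlier characterization for this class of problems, even in finite dimensions.

Section 2 deals with the solution map. Section 3 deals with the optimal value function and contains the equivalence theorem.

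\section{Semicontinuity of the Global Solution Map}

We omit $\omega$ from $f$ and $g_i$ when it is fixed, and we put $g_0=f$, $T_0=T$, $c_0=c$. Perturbations are often described by changing these functions; additive constants in the objective are then ignored. For $a\in\R^m$, the parameter $\omega+a$ is obtained by replacing each $\alpha_i$ with $\alpha_i+a_i$. The symbol $|\cdot|$ denotes the maximum norm, and $C$ denotes constants that may change from line to line.

\begin{definition}
The map $\Sol(\cdot)$ is \emph{upper semicontinuous} (usc) at $\omega$ if each open set containing $\Sol(\omega)$ contains $\Sol(\omega')$ for all $\omega'$ near $\omega$. It is \emph{lower semicontinuous} (lsc) at $\omega$ if each open set meeting $\Sol(\omega)$ meets $\Sol(\omega')$ for all $\omega'$ near $\omega$. \emph{Continuity} means that both hold. The topology on $\HH$ is the norm topology.
\end{definition}

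\begin{definition}[see \cite{Hes}]
We call a self-adjoint operator $S$ \emph{Legendre} if $\ip{x}{Sx}$ is a Legendre form. This means that the form is sequentially weakly lower semicontinuous, and that $x^k\rightharpoonup x$ and $\ip{x^k}{Sx^k}\to\ip{x}{Sx}$ together imply $x^k\to x$.
\end{definition}

\begin{definition}
If $a\mapsto\varphi(\omega+a)$ is finite near $0$ and differentiable at $0$, its gradient there is denoted by $\nabla_\alpha\varphi(\omega)$. We let $\Lambda(\omega)$ be the set of all limits of sequences $\nabla_\alpha\varphi(\omega^k)$ with $\omega^k\to\omega$.
\end{definition}

Since $\varphi$ is nondecreasing in each $\alpha_i$, we have $\Lambda(\omega)\subset\R^m_+$. A \emph{Lagrange multiplier} at $x\in F(\omega)$ is a vector $\lambda\in\R^m_+$ with $T(\lambda)x+c(\lambda)=0$ and $\lambda_ig_i(x)=0$ for all $i\ge1$. A \emph{minimizing sequence} is a sequence in $F(\omega)$ along which $f$ tends to $\varphi(\omega)$. A sequence $\{x^k\}$ is \emph{asymptotically feasible} if $\limsup_k g_i(x^k)\le0$ for all $i\ge1$. The \emph{index} $\ind S$ is the supremum of the dimensions of the subspaces on which $\ip{x}{Sx}$ is negative definite.

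We use four conditions on $\omega$.
\begin{itemize}
\item[(R)] There is $x^0$ with $g_i(x^0)<0$ for $i=1,\dots,m$.
\item[(C)] $\displaystyle\inf_{\|v\|=1}\ \max_{1\le i\le m}\max\{\ip{v}{Tv},\ \ip{v}{T_iv},\ \ip{c_i}{v}\}>0$.
\item[(L)] $T(\lambda)$ is Legendre for every $\lambda\in\Lambda(\omega)$.
\item[(M)] Every minimizing sequence has a norm convergent subsequence.
\end{itemize}
The equality $\Sol\eqref{QPR}=\{0\}$ says that the maximum in (C) is positive at each unit vector, so (C) is its uniform version. Let $\Omega_0$ be the set of parameters satisfying (R) and (C). Both conditions are open, so $\Omega_0$ is open in $\Omega$.

We shall use the following known results.
\begin{itemize}
\item \emph{The Borwein--Preiss principle} \cite[Chapter 1, Theorem 4.2]{CLSW}. Let $h:\HH\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, let $\eps>0$, and let $h(y)<\inf h+\eps^3$. Then there are $u,z$ such that $\|z-y\|<\eps$, $\|u-z\|<\eps$, $h(u)\le h(y)$, and $u$ is the unique minimizer of $h+\eps\|\cdot-z\|^2$.
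\item \emph{Clarke's calculus} \cite[Sections 2.3 and 2.5]{Cl}. Let $p$ be locally Lipschitz on an open subset of $\R^m$. Its generalized gradient $\partial p(a)$ is nonempty and equals the convex hull of the limits of $\nabla p(a^k)$ with $a^k\to a$. It contains every $\lambda$ for which $b\mapsto p(b)-\lambda\cdot b$ has a local minimum at $a$. For a segment $[a,b]$ in the domain, $p(b)-p(a)=\mu\cdot(b-a)$ for some $a'\in[a,b]$ and $\mu\in\partial p(a')$.
\item \emph{The \L ojasiewicz inequality} \cite[Section 6]{BM}. Let $Z$ be a compact subanalytic subset of a Euclidean space, and let $h:Z\to\R_+$ be continuous and subanalytic with $h^{-1}(0)\neq\emptyset$. Then $\dist(\cdot,h^{-1}(0))\le Ch^\theta$ on $Z$ for some $\theta\in(0,1]$.
\end{itemize}

The first lemma is classical; compare \cite{Hes} and \cite[Proposition 3.79]{BS}.

\begin{lemma}\label{le:leg}
For a self-adjoint operator $S$ the following are equivalent:
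\begin{itemize}
\item[\rm(a)] $S$ is Legendre;
\item[\rm(b)] no weakly null sequence of unit vectors $u^k$ has $\limsup\ip{u^k}{Su^k}\le0$;
\item[\rm(c)] there are $\beta>0$ and a closed subspace $Y$ of finite codimension with $\ip{y}{Sy}\ge\beta\|y\|^2$ on $Y$.
\end{itemize}
If {\rm(c)} holds, then
\begin{equation}\label{eq:ess}
\liminf_k\big(\ip{u^k}{Su^k}-\beta\|u^k\|^2\big)\ge0\quad\text{whenever }u^k\rightharpoonup0.
\end{equation}
\end{lemma}

\begin{proof}
The definition gives (a)$\Rightarrow$(b). If (c) fails, we can choose inductively an orthonormal sequence with $\ip{u^k}{Su^k}<1/k$, so (b) fails. Under (c), the projection of a weakly null sequence onto $Y^\perp$ tends to $0$ in norm, which gives \eqref{eq:ess}. Applying \eqref{eq:ess} to $u^k=x^k-x$ gives (a).
\end{proof}

By (c), the Legendre operators form an open convex set that is stable under adding positive semidefinite operators.

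\begin{lemma}\label{le:basic}
Let $\omega^k\to\omega$ in $\Omega$.
\begin{itemize}
\item[\rm(a)] If $\omega$ satisfies {\rm(C)} and $g_i(x^k,\omega^k)$ is bounded above for $i=0,\dots,m$, then $\{x^k\}$ is bounded.
\item[\rm(b)] If $\omega$ satisfies {\rm(R)} and $\{x^k\}$ is bounded and asymptotically feasible for $\omega$, then $\dist(x^k,F(\omega))\to0$ and $\liminf f(x^k,\omega)\ge\varphi(\omega)$.
\item[\rm(c)] The function $\varphi$ is finite and locally Lipschitz on $\Omega_0$.
\item[\rm(d)] Let $\omega\in\Omega_0$ satisfy {\rm(M)}. If $x^k\in F(\omega^k)$ and $f(x^k,\omega^k)-\varphi(\omega^k)\to0$, then a subsequence of $\{x^k\}$ converges to a point of $\Sol(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\|x^k\|\to\infty$ along a subsequence, and put $v^k=x^k/\|x^k\|$. Dividing by $\|x^k\|^2$ gives $\limsup\ip{v^k}{T_iv^k}\le0$ for $i=0,\dots,m$. For $i\ge1$ we have $T_i^k\succeq0$, so $\ip{c_i^k}{x^k}$ is bounded above and $\limsup\ip{c_i}{v^k}\le0$. This contradicts (C).

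(b) Suppose that $g_i(x^0)\le-\sigma<0$ and $g_i(x)\le\delta$ for all $i\ge1$, where $\delta\ge0$. By convexity,
\begin{equation}\label{eq:slater}
y:=\frac{\sigma x+\delta x^0}{\sigma+\delta}\ \text{ is feasible},\qquad \|y-x\|\le\frac{\delta}{\sigma}\|x-x^0\|.
\end{equation}
Both assertions follow, since $f$ is Lipschitz on bounded sets.

(c) Let $\omega\in\Omega_0$. By (R) and (a), there are a bounded neighborhood $U$ of $\omega$ and $\sigma,r>0$ with the following property. For $\omega'\in U$ we have $g_i(x^0,\omega')\le-\sigma$ for $i\ge1$, and every $x\in F(\omega')$ with $f(x,\omega')\le f(x^0,\omega')$ lies in $r\mathbb B$. Thus $\varphi(\omega')$ is the infimum over $F(\omega')\cap r\mathbb B$ and is finite. For $x$ in this set and $\omega''\in U$, apply \eqref{eq:slater} to $\omega''$ with $\delta=C\|\omega''-\omega'\|$. This gives $\varphi(\omega'')\le f(x,\omega')+C\|\omega''-\omega'\|$. Take the infimum over $x$, and then interchange $\omega'$ and $\omega''$.

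(d) By (a) and (c), the sequence is bounded and asymptotically feasible for $\omega$, and $f(x^k,\omega)\to\varphi(\omega)$. By (b), it differs from a minimizing sequence by a sequence tending to $0$. Now use (M).
\end{proof}

\begin{lemma}\label{le:fail}
\begin{itemize}
\item[\rm(a)] If {\rm(R)} fails, then $\varphi(\omega')=+\infty$ for some $\omega'$ arbitrarily near $\omega$.
\item[\rm(b)] If {\rm(R)} holds and {\rm(C)} fails, then $\varphi(\omega')=-\infty$ for some $\omega'$ arbitrarily near $\omega$.
\item[\rm(c)] If some $T(\lambda)$ is Legendre, then {\rm(C)} is equivalent to $\Sol\eqref{QPR}=\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $F(\omega+a)$ is empty whenever all $a_i>0$.

(b) Given $\eps>0$, take a unit vector $v$ at which the maximum in (C) is less than $\eps$. Let $P$ be the orthogonal projection onto $v^\perp$. Put
$$T'=T-\eps I,\qquad T_i'=PT_iP,\qquad c_i'=c_i-\eps v\qquad(i\ge1),$$
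and keep the other data. Then $\|T_i'-T_i\|\le2\|T_iv\|\le2(\eps\|T_i\|)^{1/2}$. For small $\eps$ the point $x^0$ remains feasible, and hence so does $x^0+tv$ for all $t\ge0$. Since $\ip{v}{T'v}<0$, we get $\varphi(\omega')=-\infty$.

(c) Only one implication needs proof. If (C) fails, there are unit vectors $v^k\rightharpoonup v$ along which the maximum in (C) tends to $0$. Then $T_iv^k\to0$ for $i\ge1$, so $v$ is feasible for \eqref{QPR} and $\limsup\ip{v^k}{T(\lambda)v^k}\le0$. Lemma \ref{le:leg} gives $v\ne0$. Weak lower semicontinuity gives $\ip{v}{Tv}=\ip{v}{T(\lambda)v}\le0$. Hence $\Sol\eqref{QPR}\ne\{0\}$.
\end{proof}

The next lemma locates $\Lambda(\omega)$ in terms of the data. Part (a) is related to the index conditions of Arutyunov \cite{Ar}, and part (b) to the estimates of Gauvin and Dubeau \cite{GD}. The proof works with minimizing sequences, because nearby problems may have no solutions.

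\begin{lemma}\label{le:mult}
Let $\omega\in\Omega_0$. Then $\Lambda(\omega)$ is nonempty and compact, and the following hold.
\begin{itemize}
\item[\rm(a)] $\ind T(\lambda)\le m$ for every $\lambda\in\Lambda(\omega)$.
\item[\rm(b)] Under {\rm(M)}, every $\lambda\in\Lambda(\omega)$ is a Lagrange multiplier at some solution.
\item[\rm(c)] Every Lagrange multiplier $\lambda$ at a solution with $T(\lambda)\succeq0$ lies in $\conv\Lambda(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{le:basic}(c) and Rademacher's theorem. Put $p(a)=\varphi(\omega+a)$ and $L=f+\sum_{i\ge1}\lambda_ig_i$.

Suppose first that $\lambda=\nabla p(0)$, so that $p(a)=p(0)+\lambda\cdot a+\rho(a)$ with $\rho(a)=o(|a|)$. Let $\{x^k\}$ be a minimizing sequence; it is bounded. For $d\in\HH$, put $a_i=g_i(x^k)-g_i(x^k+d)$. Then $x^k+d\in F(\omega+a)$, so $f(x^k+d)\ge p(a)$. Equivalently,
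\begin{equation}\label{eq:L}
L(x^k+d)-L(x^k)\ge\varphi(\omega)-f(x^k)+\rho(a).
\end{equation}
Take $d$ of small length $t$ and opposite to $\nabla L(x^k)$. Then $|a|\le Ct$, and \eqref{eq:L} gives $t\limsup_k\|\nabla L(x^k)\|\le o(t)$. Next, if $g_i(x^k)\le-\delta<0$ along a subsequence, then increasing $\alpha_i$ by at most $\delta$ does not change the optimal value, so $\lambda_i=0$. We have shown that
\begin{equation}\label{eq:akkt}
T(\lambda)x^k+c(\lambda)\to0,\qquad\lambda_ig_i(x^k)\to0\quad(i\ge1).
\end{equation}
Suppose that $\ip{h}{T(\lambda)h}\le-2\beta\|h\|^2$ on a subspace of dimension $m+1$, with $\beta>0$. Choose a unit vector $h^k$ in this subspace orthogonal to $\nabla g_1(x^k),\dots,\nabla g_m(x^k)$, and take $d=th^k$. Then $|a|\le Ct^2$. Letting $k\to\infty$ in \eqref{eq:L} gives $-\beta t^2\ge-o(t^2)$, which is impossible. Thus $\ind T(\lambda)\le m$.

Now let $\lambda=\lim\lambda^k$ with $\lambda^k=\nabla_\alpha\varphi(\omega^k)$ and $\omega^k\to\omega$. The operators of index at most $m$ form a closed set, which proves (a). By \eqref{eq:akkt} applied to $\omega^k$, there is $x^k\in F(\omega^k)$ for which
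$$f(x^k,\omega^k)-\varphi(\omega^k),\qquad\|T^k(\lambda^k)x^k+c^k(\lambda^k)\|,\qquad|\lambda_i^kg_i(x^k,\omega^k)|$$
are all at most $1/k$. Lemma \ref{le:basic}(d) gives (b).

In (c), $L$ is convex and has minimum value $\varphi(\omega)$. For $x\in F(\omega+a)$ we get $f(x)\ge L(x)+\lambda\cdot a\ge p(0)+\lambda\cdot a$. Hence $\lambda\in\partial p(0)\subset\conv\Lambda(\omega)$.
\end{proof}

To construct problems without solutions, we need to describe what is lost in a weak limit. Fix $\omega$, put $q_i(x)=\frac12\ip{x}{T_ix}$ and $q=(q_0,\dots,q_m)$, and define
$$D=\big\{(s,w)\in\R\times\R^{m+1}:\ (s,w)=\lim_k(\|u^k\|^2,q(u^k))\text{ for some }u^k\rightharpoonup0\big\}.$$
For such a sequence and any $x\in\HH$,
\begin{equation}\label{eq:defect}
g_i(x+u^k)\to g_i(x)+w_i,\qquad i=0,\dots,m.
\end{equation}
We write $\hat w=(w_1,\dots,w_m)$. The section $s=1$ of $D$ is the joint essential numerical range of the operators $T_i/2$. Its convexity is well known \cite{LP}, and we include the short argument in the form we need.

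\begin{lemma}\label{le:cone}
The set $D$ is a closed convex cone. For every $\eps>0$ there is a finite-dimensional subspace $E$ such that each $u\perp E$ admits $w$ with
$$(\|u\|^2,w)\in D,\qquad|q(u)-w|\le\eps\|u\|^2.$$
\end{lemma}

\begin{proof}
A pair $(s,w)$ lies in $D$ if and only if, for every finite-dimensional subspace $E$, it lies in the closure of $\{(\|u\|^2,q(u)):u\perp E\}$. For one direction, project a weakly null sequence onto $E^\perp$. For the other, choose pairwise orthogonal approximating vectors. Hence $D$ is a closed cone. It is stable under addition: once $u$ approximates the first summand, approximate the second by a vector that is also orthogonal to $u,T_0u,\dots,T_mu$.

If the last assertion failed, there would be an orthonormal sequence $\{u^k\}$ with each $q(u^k)$ at distance at least $\eps$ from $\{w:(1,w)\in D\}$. This is impossible, since a subsequence of $\{q(u^k)\}$ converges to a point of that set.
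\end{proof}

The following lemma splits $q$ into a finite-rank part and an element of $D$, with an error controlled by a small positive operator. It uses a slowly varying partition of unity, as in Arveson's work on quasicentral approximate units \cite{Arv} and in the IMS localization formula \cite{CFKS}. It is related to M\"uller's theorem on numerical ranges of compact perturbations \cite{Mu}.

\begin{lemma}\label{le:split}
Let $V$ be a finite-dimensional subspace, let $u^k\rightharpoonup0$, and let $\eps>0$. There are self-adjoint operators $A$ and $K$ such that:
\begin{itemize}
\item[\rm(a)] $A$ has finite rank, $0\preceq A\preceq I$, and $Ax=x$ on $V$;
\item[\rm(b)] $0\preceq K\preceq\eps I$, $\ker K=V$, and $Ku^k\to0$;
\item[\rm(c)] for every $x\in\HH$ there is $w$ with
$$(\|x\|^2-\|Ax\|^2,\,w)\in D,\qquad|q(x)-q(Ax)-w|\le\ip{x}{Kx}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Put $M=1+\max_{0\le i\le m}\|T_i\|$ and choose $\delta\in(0,1]$ with $\delta(1+2M)\le\eps$. For $j\ge1$, let $E_j$ be given by Lemma \ref{le:cone} with tolerance $\delta/j$. Define finite-dimensional subspaces
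$$V_0=V,\qquad V_j=V_{j-1}+\sum_{i=0}^mT_iV_{j-1}+E_j+\R u^j\quad(j\ge1).$$
Let $P_0$, $P_j$ and $P_\infty$ be the orthogonal projections onto $V_0$, $V_j\ominus V_{j-1}$ and $(\bigcup_jV_j)^\perp$. Since $T_i$ is self-adjoint and $T_iV_j\subset V_{j+1}$, it commutes with $P_\infty$, and $P_jT_iP_l=0$ for $|j-l|\ge2$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. The formula
$$\Gamma(n\pi/2+\tau)=(\cos\tau)e_n+(\sin\tau)e_{n+1},\qquad n\ge0,\quad0\le\tau\le\pi/2,$$
defines a $1$-Lipschitz curve on the unit sphere. Put $t_0=t_1=0$ and $t_{j+1}=t_j+\delta/j$ for $j\ge1$. Set
$$A_n=\sum_{j\ge0}\ip{\Gamma(t_j)}{e_n}P_j\quad(n\ge0),\qquad A=A_0.$$
Since $t_j\to\infty$, each $A_n$ has finite rank, and (a) holds. Also $\sum_{n\ge0}A_n^2=I-P_\infty$ in the strong operator topology. If $n\ge1$ and $\ip{\Gamma(t_j)}{e_n}\ne0$, then $j-1\ge t_j>n-1$. Thus the range of $A_n$ is orthogonal to $V_n$, and so to $V$ and $E_n$.

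Define
$$K=\delta\Big(\sum_{n\ge1}\frac1nA_n^2+M\sum_{j\ge1}\frac1{j^2}(P_j+P_{j+1})+P_\infty\Big).$$
Then $0\preceq K\preceq\delta(1+2M)I$ and $\ker K=V$. Both series converge in norm, so $K-\delta P_\infty$ is compact. As $P_\infty u^k=0$, we obtain $Ku^k\to0$. This proves (b).

Let $x\in\HH$ and write $x_j=P_jx$, $x_\infty=P_\infty x$. Expanding $q_i$ in these blocks, with absolutely convergent sums, gives
$$q_i(x)-q_i(x_\infty)-\sum_{n\ge0}q_i(A_nx)=\sum_{j\ge0}\big(1-\ip{\Gamma(t_j)}{\Gamma(t_{j+1})}\big)\ip{x_j}{T_ix_{j+1}}.$$
The coefficient on the right equals $\frac12\|\Gamma(t_{j+1})-\Gamma(t_j)\|^2$. It vanishes for $j=0$ and is at most $\delta^2/(2j^2)$ for $j\ge1$. Therefore
\begin{equation}\label{eq:ims}
\Big|q(x)-q(x_\infty)-\sum_{n\ge0}q(A_nx)\Big|\le\delta M\sum_{j\ge1}\frac{\|x_j\|^2+\|x_{j+1}\|^2}{j^2}.
\end{equation}
For $n\ge1$ we have $A_nx\perp E_n$, so there is $w^n$ with
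\begin{equation}\label{eq:wn}
(\|A_nx\|^2,w^n)\in D,\qquad|q(A_nx)-w^n|\le\frac\delta n\|A_nx\|^2.
\end{equation}
Since $x_\infty$ is orthogonal to every $E_j$ and $D$ is closed, $(\|x_\infty\|^2,q(x_\infty))\in D$. Put $w=q(x_\infty)+\sum_{n\ge1}w^n$; the series converges because $|w^n|\le M\|A_nx\|^2$. As $D$ is a closed convex cone, $(\|x\|^2-\|Ax\|^2,w)\in D$. The estimate in (c) follows from \eqref{eq:ims} and \eqref{eq:wn}.
\end{proof}

\begin{lemma}\label{le:nosol}
Let $\omega\in\Omega_0$ and $\eta>0$, and suppose that {\rm(C)} still holds when $T$ is replaced by $T-2\eta I$. Suppose that $\lambda=\nabla_\alpha\varphi(\omega)$ exists and that $\xi_0+\lambda\cdot\hat\xi<\eta$ for some $(1,\xi)\in D$. Then there is $\omega'\in\Omega$ with $\|\omega'-\omega\|\le3\eta$ such that $\varphi(\omega')$ is finite and $\Sol(\omega')=\emptyset$.
\end{lemma}

\begin{proof}
Consider the following relaxation, which rewards loss of compactness:
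\begin{equation}\label{eq:relax}
\psi=\inf\{f(x)+w_0-\eta s:\ x\in\HH,\ (s,w)\in D,\ g_i(x)+w_i\le0\ (i\ge1)\}.
\end{equation}

\emph{Step 1: $\psi<\varphi(\omega)$.} For $t>0$ and $x\in F(\omega+t\hat\xi)$, the triple $(x,t,t\xi)$ is feasible in \eqref{eq:relax}. Hence, for small $t$,
$$\psi\le\varphi(\omega+t\hat\xi)+t\xi_0-t\eta=\varphi(\omega)+t(\xi_0+\lambda\cdot\hat\xi-\eta)+o(t)<\varphi(\omega).$$

\emph{Step 2: $\psi$ is finite and attained.} Let $(x^k,s^k,w^k)$ be a minimizing sequence for \eqref{eq:relax}. Choose $v^k$ orthogonal to $x^k$ and to $\nabla g_0(x^k),\dots,\nabla g_m(x^k)$, with $(\|v^k\|^2,q(v^k))$ within $1/k$ of $(s^k,w^k)$. For $y^k=x^k+v^k$, the numbers $g_i(y^k)$ with $i\ge1$ and $f(y^k)-\eta\|y^k\|^2$ are bounded above. Lemma \ref{le:basic}(a), applied with $T-2\eta I$, shows that $\{y^k\}$ is bounded. Hence $x^k$, $s^k$ and $w^k$ are bounded. Along a subsequence,
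$$x^k\rightharpoonup\bar x,\qquad(s^k,w^k)\to(s,w),\qquad\big(\|x^k-\bar x\|^2,q(x^k-\bar x)\big)\to(s',w').$$
Put $(\bar s,\bar w)=(s+s',w+w')\in D$. By \eqref{eq:defect}, the triple $(\bar x,\bar s,\bar w)$ is feasible in \eqref{eq:relax}, $\psi$ is finite, and the value at this triple is $\psi-\eta s'\le\psi$. So the triple is optimal.

\emph{Step 3: the perturbation.} Choose $u^k\rightharpoonup0$ with $(\|u^k\|^2,q(u^k))\to(\bar s,\bar w)$. Apply Lemma \ref{le:split} with $V=\operatorname{span}\{\bar x,c_0,\dots,c_m\}$ and $\eps\le\eta/4$. Define $\omega'$ by
\begin{align*}
f(x,\omega')&=f(x)-\eta(\|x\|^2-\|Ax\|^2)+2\ip{x}{Kx},\\
g_i(x,\omega')&=g_i(x)+\ip{x}{Kx}\qquad(i\ge1).
\end{align*}
Then $\omega'\in\Omega$ and $\|\omega'-\omega\|\le2\eta+4\eps\le3\eta$. We take $\eps$ so small that $\omega'$ satisfies (R).

We have $A(\bar x+u^k)\to\bar x$ and $K(\bar x+u^k)\to0$. So $\{\bar x+u^k\}$ is asymptotically feasible for $\omega'$, and $f(\bar x+u^k,\omega')\to\psi$. Lemma \ref{le:basic}(b) gives $\varphi(\omega')\le\psi$.

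It remains to show that $f(x,\omega')>\psi$ for every $x\in F(\omega')$. If $x\in V$, then $x\in F(\omega)$ and $f(x,\omega')=f(x)\ge\varphi(\omega)>\psi$. If $x\notin V$, put $s=\|x\|^2-\|Ax\|^2$ and take $w$ from Lemma \ref{le:split}(c). Since $Ac_i=c_i$,
$$g_i(Ax)+w_i\le g_i(x)+\ip{x}{Kx},\qquad i=0,\dots,m.$$
Thus $(Ax,s,w)$ is feasible in \eqref{eq:relax}, and
$$\psi\le f(Ax)+w_0-\eta s\le f(x,\omega')-\ip{x}{Kx}<f(x,\omega').$$
Hence $\varphi(\omega')=\psi$, and this value is not attained.
\end{proof}

We now turn to the solution map, beginning with upper semicontinuity.

\begin{theorem}\label{th:usc}
Let $\dim\HH\ge2$ and $F(\omega)\ne\emptyset$. Then $\Sol(\cdot)$ is usc at $\omega$ if and only if at least one of the following holds:
\begin{itemize}
\item[\rm(i)] $\Sol(\omega)=\HH$;
\item[\rm(ii)] $\omega$ satisfies {\rm(R)}, {\rm(C)} and {\rm(M)};
\item[\rm(iii)] $f$ is constant on $F(\omega)$, and every asymptotically feasible sequence has a norm convergent subsequence.
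\end{itemize}
\end{theorem}

\begin{proof}
Put $S=\Sol(\omega)$, a closed set, and consider the property
\begin{itemize}
\item[$(*)$] if $\omega^k\to\omega$ and $x^k\in\Sol(\omega^k)$, then a subsequence of $\{x^k\}$ converges to a point of $S$.
\end{itemize}
It implies upper semicontinuity, and is equivalent to it when $S$ is compact.

\emph{Sufficiency.} Case (i) is trivial. In case (ii), $(*)$ follows from Lemma \ref{le:basic}(d). In case (iii), $S=F(\omega)$ is compact. Fix $\bar x\in S$ and $r>\operatorname{diam}S$, and let $x^k\in F(\omega^k)$ with $\omega^k\to\omega$. Suppose that $\|x^k-\bar x\|\ge r$ infinitely often. By convexity, the points of the segments $[\bar x,x^k]$ at distance $r$ from $\bar x$ form an asymptotically feasible sequence. A cluster point lies in $S$, contrary to the choice of $r$. So $\{x^k\}$ is bounded, hence asymptotically feasible, and $(*)$ follows.

\emph{Necessity.} Suppose that $\Sol(\cdot)$ is usc at $\omega$ and $S\ne\HH$. We first show that $S$ is compact, possibly empty. Let $\{x^k\}$ lie in the boundary $\partial S$, and choose $h^k\to0$ with $y^k=x^k+h^k\notin S$. The translated functions $g_i(\cdot-h^k)$, $0\le i\le m$, define parameters $\omega^k\to\omega$ with $y^k\in\Sol(\omega^k)$. If $\{y^k\}$ had no convergent subsequence, its complement would be an open set containing $S$, contradicting upper semicontinuity. Hence $\partial S$ is compact.

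The exterior of a large ball is connected and misses $\partial S$, so it is either contained in $S$ or disjoint from $S$. In the first case $F(\omega)=\HH$ by convexity and $f$ is constant, so $S=\HH$, which we excluded. Thus $S$ is bounded. It then lies in the closed convex hull of $\partial S$ and is compact. Therefore $(*)$ holds.

Suppose that (R) holds. If (C) fails, Lemma \ref{le:fail}(b) gives $\omega^k\to\omega$ and $y^k\in F(\omega^k)$ with $f(y^k,\omega^k)<-k$. By adding a sufficiently small positive multiple of $\|\cdot-y^k\|^2$ to the first constraint, we may assume that $F(\omega^k)$ is bounded. Apply the Borwein--Preiss principle to $f(\cdot,\omega^k)$ on $F(\omega^k)$ with sufficiently small $\eps$. It gives a point $u^k$ with $f(u^k,\omega^k)<-k$ that solves a problem within $1/k$ of $\omega^k$. Such a sequence has no convergent subsequence, contrary to $(*)$. So (C) holds.

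Every minimizing sequence $\{y^k\}$ for $\omega$ is now bounded. The same principle, applied to $f$ on $F(\omega)$, gives $\omega^k\to\omega$ and $u^k\in\Sol(\omega^k)$ with $\|u^k-y^k\|\to0$. Thus $(*)$ implies (M), and (ii) holds.

Suppose finally that (R) fails. Then $G=\max_{i\ge1}g_i$ has minimum value $0$. Let $\{y^k\}$ be bounded and asymptotically feasible. The principle gives $\eps_k\to0$ and points $u^k,z^k$ within $2\eps_k$ of $y^k$ such that $u^k$ is the unique minimizer of $G+\eps_k\|\cdot-z^k\|^2$. The minimum values $\mu_k$ tend to $0$. The constraints
$$g_i+\eps_k\|\cdot-z^k\|^2-\mu_k\le0,\qquad i=1,\dots,m,$$
define $\omega^k\to\omega$ with $\Sol(\omega^k)=F(\omega^k)=\{u^k\}$. By $(*)$, a subsequence of $\{y^k\}$ converges to a point of $S$. Taking constant sequences shows that $F(\omega)=S$. The segment argument from the sufficiency part then excludes unbounded asymptotically feasible sequences. So (iii) holds.
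\end{proof}

\begin{remark}
For a feasible problem in $\R^n$, $n\ge2$, the alternatives simplify. Condition (ii) becomes (R) together with $\Sol\eqref{QPR}=\{0\}$, and (iii) says that $F(\omega)$ is bounded and $f$ is constant on it.
\end{remark}

The next theorem is the central result of the paper.

\begin{theorem}\label{th:solv}
For every $\omega\in\Omega$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Sol(\omega')\ne\emptyset$ for all $\omega'$ near $\omega$;
\item[\rm(ii)] $\omega$ satisfies {\rm(R)}, {\rm(C)} and {\rm(L)};
\item[\rm(iii)] there are $\kappa>0$ and $\theta\in(0,1]$ such that every $\omega'$ near $\omega$ satisfies {\rm(M)}, has a nonempty compact solution set, and
$$\Sol(\omega')\subset\Sol(\omega)+\kappa\|\omega'-\omega\|^\theta\,\mathbb B.$$
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

(i)$\Rightarrow$(ii). Lemma \ref{le:fail} gives $\omega\in\Omega_0$. Suppose that $T(\lambda)$ is not Legendre for some $\lambda\in\Lambda(\omega)$. Take unit vectors $u^k\rightharpoonup0$ with $\limsup\ip{u^k}{T(\lambda)u^k}\le0$. For small $\eta>0$, choose $\tilde\omega$ such that $\tilde\lambda=\nabla_\alpha\varphi(\tilde\omega)$ exists and
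$$\|\tilde\omega-\omega\|<\eta,\qquad\|\tilde T(\tilde\lambda)-T(\lambda)\|<\eta.$$
Along a subsequence the limits $\xi_i=\lim\frac12\ip{u^k}{\tilde T_iu^k}$ exist, and $\xi_0+\tilde\lambda\cdot\hat\xi\le\eta/2$. Since $\Omega_0$ is open, Lemma \ref{le:nosol} applies to $\tilde\omega$ when $\eta$ is small. It gives a problem without solutions within $4\eta$ of $\omega$, contrary to (i).

(ii)$\Rightarrow$(iii). Cover the compact set $\Lambda(\omega)$ by the interiors of finitely many closed cubes on which $T(\lambda)$ is Legendre. Let $\Pi$ be the convex hull of these cubes. Intersect the subspaces that Lemma \ref{le:leg}(c) provides at their vertices. This gives a closed subspace $Y$ of finite codimension and $\beta>0$ such that $\ip{y}{T(\lambda)y}\ge2\beta\|y\|^2$ for $y\in Y$ and $\lambda\in\Pi$.

The gradients $\nabla_\alpha\varphi$ are bounded near $\omega$, and their limits at $\omega$ lie in the interior of $\Pi$. So there is an open neighborhood $U\subset\Omega_0$ of $\omega$ such that, for all $\omega'\in U$,
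\begin{equation}\label{eq:U}
\Lambda(\omega')\subset\Pi,\qquad\ip{y}{T'(\lambda)y}\ge\beta\|y\|^2\quad(y\in Y,\ \lambda\in\Pi).
\end{equation}
By Lemma \ref{le:basic}, we may also assume that $U$ has diameter at most $1$, that $\varphi$ is Lipschitz on $U$, and that all solutions for parameters in $U$ lie in a ball $r\mathbb B$.

\emph{Compactness.} We argue in the spirit of the concentration-compactness method \cite{Lions}. Let $\{x^k\}$ be a minimizing sequence for $\omega'\in U$. It is bounded. Along a subsequence,
$$x^k=x+u^k,\quad u^k\rightharpoonup0,\quad\|u^k\|^2\to s,\quad\tfrac12\ip{u^k}{T_i'u^k}\to w_i\quad(0\le i\le m).$$
By \eqref{eq:defect}, $f(x,\omega')+w_0=\varphi(\omega')$ and $g_i(x,\omega')+w_i\le0$ for $i\ge1$. Fix $t\in(0,1)$ so small that the segment from $\omega'$ to $\omega'+t\hat w$ lies in $U$. The sequence $x+\sqrt{1-t}\,u^k$ is asymptotically feasible for $\omega'+t\hat w$, and its objective values tend to $\varphi(\omega')-tw_0$. By Lemma \ref{le:basic}(b),
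$$\varphi(\omega'+t\hat w)-\varphi(\omega')\le-tw_0.$$
By the mean value formula and \eqref{eq:U}, the left side equals $t\mu\cdot\hat w$ for some $\mu\in\Pi$. Using \eqref{eq:ess} and \eqref{eq:U}, we obtain
$$0\ge w_0+\mu\cdot\hat w=\tfrac12\lim_k\ip{u^k}{T'(\mu)u^k}\ge\tfrac12\beta s.$$
Thus $s=0$. So $\omega'$ satisfies (M), and $\Sol(\omega')$ is nonempty and compact.

\emph{The H\"older estimate.} We use a finite-dimensional reduction, as in Simon's extension of the \L ojasiewicz inequality \cite{Sim}. Put $N=Y^\perp$, and let $P_Y,P_N$ be the orthogonal projections. By \eqref{eq:U}, the operator $B(\lambda)=P_YT(\lambda)|_Y$ has an inverse of norm at most $1/\beta$ for $\lambda\in\Pi$. The map
$$X(z,\lambda)=z-B(\lambda)^{-1}P_Y\big(T(\lambda)z+c(\lambda)\big)$$
is real analytic near the compact convex semialgebraic set $Z=(N\cap r\mathbb B)\times\Pi$. In particular, it is Lipschitz on $Z$. On $Z$ define
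$$h=\max\{0,\ f(X,\omega)-\varphi(\omega),\ g_1(X,\omega),\dots,g_m(X,\omega)\}.$$
This function is continuous and subanalytic, and $X$ maps its zeros into $\Sol(\omega)$.

Let $\omega'\in U$, $x'\in\Sol(\omega')$ and $\delta=\|\omega'-\omega\|$. Add a small positive multiple of $\|\cdot-x'\|^2$ to the objective of $\omega'$. The resulting parameter lies in $U$, has $x'$ as its only solution, and has the same gradients at $x'$. Lemma \ref{le:mult}(b) and \eqref{eq:U} therefore give $\lambda'\in\Pi$ with $T'(\lambda')x'+c'(\lambda')=0$. Hence $\|T(\lambda')x'+c(\lambda')\|\le C\delta$. For $\zeta=(P_Nx',\lambda')\in Z$ we have $x'-X(\zeta)\in Y$ and
$$B(\lambda')\big(x'-X(\zeta)\big)=P_Y\big(T(\lambda')x'+c(\lambda')\big).$$
So $\|x'-X(\zeta)\|\le C\delta$. Since $x'$ solves the problem for $\omega'$ and $\varphi$ is Lipschitz, it follows that $h(\zeta)\le C\delta$. The case $\omega'=\omega$ shows that $h$ has zeros. The \L ojasiewicz inequality now gives
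$$\dist(x',\Sol(\omega))\le C\delta+C\dist(\zeta,h^{-1}(0))\le\kappa\delta^\theta,$$
with $\kappa$ and $\theta$ independent of $\omega'$ and $x'$.
\end{proof}

\begin{theorem}\label{th:lsc}
Let $\Sol(\omega)\ne\emptyset$. Then $\Sol(\cdot)$ is lsc at $\omega$ if and only if $\Sol(\omega)$ is a singleton and {\rm(R)}, {\rm(C)} and {\rm(L)} hold.
\end{theorem}

\begin{proof}
\emph{Necessity.} All nearby problems have solutions, so Theorem \ref{th:solv} gives (R), (C) and (L). Let $\bar x\in\Sol(\omega)$. For every $\eps>0$, adding $\eps\|\cdot-\bar x\|^2$ to $f$ makes $\bar x$ the only solution. Lower semicontinuity therefore excludes a second point of $\Sol(\omega)$.

\emph{Sufficiency.} This follows from Theorem \ref{th:solv}(iii).
\end{proof}

In several cases the criterion can be checked on the unperturbed problem alone.

\begin{corollary}\label{co:explicit}
Let $\bar x\in\Sol(\omega)$.
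\begin{itemize}
\item[\rm(a)] Suppose that $T\succeq0$ or $m=1$. Then $\Sol(\cdot)$ is lsc at $\omega$ if and only if {\rm(R)} holds, $\Sol\eqref{QPR}=\{0\}$, $\Sol(\omega)=\{\bar x\}$, and $T(\lambda)$ is Legendre for every Lagrange multiplier $\lambda$ at $\bar x$.
\item[\rm(b)] Suppose that there is exactly one Lagrange multiplier $\lambda$ at $\bar x$. Then $\Sol(\cdot)$ is lsc at $\omega$ if and only if {\rm(R)} holds, $\Sol\eqref{QPR}=\{0\}$, every minimizing sequence converges to $\bar x$, and $T(\lambda)$ is Legendre.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Both sides imply (R), so Lagrange multipliers at $\bar x$ exist. Each of them satisfies $T(\lambda)\succeq0$. This is clear if $T\succeq0$. If $m=1$, restrict the problem to any finite-dimensional subspace containing $\bar x$ and $x^0$. The restricted problem has a unique multiplier at $\bar x$, namely $\lambda$. By the S-lemma \cite{PT}, a global minimizer under one strictly feasible quadratic constraint has a multiplier whose Lagrangian is convex. So $\ip{h}{T(\lambda)h}\ge0$ on that subspace, and hence on $\HH$.

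Necessity now follows from Theorem \ref{th:lsc}, Lemma \ref{le:mult}(c) and the convexity of the set of Legendre operators. For sufficiency, Lemma \ref{le:fail}(c) gives (C). Fix a multiplier $\lambda$. A minimizing sequence is bounded and satisfies
$$0\le\tfrac12\ip{x^k-\bar x}{T(\lambda)(x^k-\bar x)}\le f(x^k)-f(\bar x)\to0.$$
By the Legendre property, each weakly convergent subsequence converges in norm. Thus (M) holds, and Lemma \ref{le:mult}(b) gives (L).

(b) Both sides imply (R), (C), (M) and $\Sol(\omega)=\{\bar x\}$, by Theorems \ref{th:solv} and \ref{th:lsc} and Lemma \ref{le:fail}(c). Under these conditions every minimizing sequence converges to $\bar x$, and Lemma \ref{le:mult} gives $\Lambda(\omega)=\{\lambda\}$. Apply Theorem \ref{th:lsc}.
\end{proof}

In general, (L) cannot be replaced by the Legendre property for some Lagrange multiplier, nor by that property for all Lagrange multipliers.

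\begin{example}\label{ex:two}
Let $\HH=\R\times\R^n\times\ell^2$, with points $x=(t,z,y)$, and let
$$f=t^2-t-\|z\|^2,\qquad g_1=t+2\|z\|^2+\|y\|^2,\qquad g_2=t.$$
Condition (R) is clear, and (C) holds because $T+T_1=2I$. On the feasible set,
$$f\ge f+\tfrac34g_1+\tfrac14g_2=t^2+\tfrac12\|z\|^2+\tfrac34\|y\|^2.$$
So $\Sol(\omega)=\{0\}$ and (M) holds. The Lagrange multipliers are $\lambda=(\mu,1-\mu)$ with $0\le\mu\le1$, and
$$\tfrac12\ip{x}{T(\lambda)x}=t^2+(2\mu-1)\|z\|^2+\mu\|y\|^2.$$
For every $n$, the operator $T(\lambda)$ is Legendre exactly when $\mu>0$.

If $n=0$, the problem is convex, and Corollary \ref{co:explicit}(a) shows that $\Sol(\cdot)$ is not lsc at $\omega$. If $n=3$, parts (a) and (b) of Lemma \ref{le:mult} force $\mu\ge\frac12$ on $\Lambda(\omega)$. Then (L) holds, and $\Sol(\cdot)$ is continuous at $\omega$.
\end{example}

\section{Continuity of the Optimal Value Function}

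Continuity of $\varphi$ requires neither a Legendre condition nor the existence of solutions.

\begin{theorem}\label{th:val}
Let $\varphi(\omega)$ be finite. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\varphi$ is Lipschitz near $\omega$;
\item[\rm(ii)] $\varphi$ is continuous at $\omega$;
\item[\rm(iii)] $\varphi$ is finite near $\omega$;
\item[\rm(iv)] $\omega$ satisfies {\rm(R)} and {\rm(C)}.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. Lemma \ref{le:fail} gives (iii)$\Rightarrow$(iv), and Lemma \ref{le:basic}(c) gives (iv)$\Rightarrow$(i).
\end{proof}

We can now extend \cite[Theorem 3.2]{Dong} to arbitrary quadratic objectives.

\begin{theorem}\label{th:main}
Let $\omega\in\Omega$ and $\Sol(\omega)\ne\emptyset$. The following six statements are equivalent:
\begin{itemize}
\item[$(\beta_1)$] $\Sol(\cdot)$ is lsc at $\omega$;
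\item[$(\beta_2)$] $\Sol(\cdot)$ is continuous at $\omega$;
\item[$(\beta_3)$] $\Sol(\omega)$ is a singleton, $\varphi$ is Lipschitz near $\omega$, and {\rm(L)} holds;
\item[$(\beta_4)$] $\Sol(\omega)$ is a singleton, $\varphi$ is continuous at $\omega$, and {\rm(L)} holds;
\item[$(\beta_5)$] $\Sol(\omega)$ is a singleton, and $\Sol(\omega')\ne\emptyset$ for all $\omega'$ near $\omega$;
\item[$(\beta_6)$] there are $\bar x\in\HH$ and $\kappa,\theta>0$ such that, for all $\omega'$ near $\omega$,
$$\emptyset\ne\Sol(\omega')\subset\bar x+\kappa\|\omega'-\omega\|^\theta\,\mathbb B.$$
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems \ref{th:solv}, \ref{th:lsc} and \ref{th:val}, each of $(\beta_1)$, $(\beta_3)$, $(\beta_4)$ and $(\beta_5)$ is equivalent to uniqueness of the solution together with (R), (C) and (L). These conditions imply $(\beta_6)$ by Theorem \ref{th:solv}. Finally, $(\beta_6)\Rightarrow(\beta_2)\Rightarrow(\beta_1)$.
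\end{proof}

\begin{remark}
If $T$ is Legendre, then (L) is automatic because $\Lambda(\omega)\subset\R^m_+$, and (C) reduces to $\Sol\eqref{QPR}=\{0\}$ by Lemma \ref{le:fail}(c). In this case $(\beta_1)$--$(\beta_4)$ are the four statements of \cite[Theorem 3.2]{Dong}. For general $T$, Example \ref{ex:two} with $n=0$ shows that (L) cannot be omitted from $(\beta_3)$ or $(\beta_4)$.
\end{remark}

\begin{example}
Let $\HH$ be infinite-dimensional and $c\ne0$. Minimize $-\frac12\|x\|^2+\ip{c}{x}$ subject to $\frac12\|x\|^2-\frac12\le0$. The unique solution is $-c/\|c\|$, its multiplier is $\lambda=1+\|c\|$, and $T(\lambda)=\|c\|I$. By Corollary \ref{co:explicit}, all six statements hold. No parameter at distance less than $1$ from this one has a Legendre objective.
\end{example}

Thus parameters with a Legendre objective are not dense among the feasible ones in infinite dimensions. In contrast, those satisfying the six statements are dense.

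\begin{corollary}
Let $\dim\HH\ge m$. The parameters satisfying $(\beta_6)$ are dense in $\{\omega\in\Omega:F(\omega)\ne\emptyset\}$. Consequently, the statements of Theorem \ref{th:solv} hold on an open dense subset of that set.
\end{corollary}

\begin{proof}
Let $F(\omega)\ne\emptyset$. After slightly decreasing the $\alpha_i$ and then adding a small positive multiple of $I$ to $T_1$, we may assume that (R) holds and $T_1\succeq\gamma I$ with $\gamma>0$. Then $\omega\in\Omega_0$.

For $r\ge1$ put $\eps=1/r$ and $h_r=f+\frac r2\sum_{i\ge1}(g_i^+)^2$, where $g_i^+=\max\{g_i,0\}$. We have $h_r\ge h_1$, and $h_1$ is coercive. The Borwein--Preiss principle gives $u,z$, depending on $r$, such that $\|u-z\|<\eps$, $h_r(u)\le f(x^0)+1$, and $u$ minimizes $h_r+\eps\|\cdot-z\|^2$. As $r\to\infty$, the points $u$ remain bounded, and so $a_i:=g_i^+(u)\to0$.

Choose $b_i\in\HH$ with $\|b_i\|\le1/(mr)$ such that the $m$ vectors $\nabla g_i(u)+b_i$ are linearly independent. Define $\tilde\omega$ by
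\begin{align*}
\tilde g_i(x)&=g_i(x)-a_i+\ip{b_i}{x-u}\qquad(i\ge1),\\
\tilde f(x)&=f(x)+\eps\|x-z\|^2+2\eps\|x-u\|^2-r\sum_ia_i\ip{b_i}{x-u}.
\end{align*}
Then $\tilde\omega\to\omega$ as $r\to\infty$, so $\tilde\omega\in\Omega_0$ for large $r$. Also $u\in F(\tilde\omega)$. For $x\in F(\tilde\omega)$ we have $g_i^+(x)^2\le(a_i-\ip{b_i}{x-u})^2$. Inserting this in the minimality inequality for $u$ gives
$$\tilde f(x)-\tilde f(u)\ge\Big(2\eps-\frac r2\sum_i\|b_i\|^2\Big)\|x-u\|^2\ge\eps\|x-u\|^2.$$
Thus every minimizing sequence for $\tilde\omega$ converges to $u$. By linear independence, there is exactly one multiplier $\mu$ at $u$. Lemma \ref{le:mult} gives $\Lambda(\tilde\omega)=\{\mu\}$ and $\ind\tilde T(\mu)\le m$. By the spectral theorem, $\tilde T(\mu)$ is positive semidefinite on a closed subspace of codimension at most $m$. Hence $\tilde T(\mu)+2\eps I$ is Legendre.

Now add $\eps\|\cdot-u\|^2$ to $\tilde f$. This keeps the solution and the multiplier. For large $r$ the resulting parameter satisfies the conditions of Corollary \ref{co:explicit}(b), and hence $(\beta_6)$. It tends to $\omega$ as $r\to\infty$. The last assertion follows because statement (i) of Theorem \ref{th:solv} defines an open set.
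\end{proof}

\section{Conclusions}

For an arbitrary quadratic objective under convex quadratic constraints in a Hilbert space, we have characterized upper and lower semicontinuity of the solution map and continuity of the optimal value. The Legendre property enters only through the operators $T(\lambda)$ with $\lambda\in\Lambda(\omega)$. Where the optimal value is finite and continuous, this property is exactly what makes all nearby problems solvable, and it then yields upper H\"older continuity of the solution map.

Two questions remain. Our proof gives no explicit value for the exponent $\theta$; can it be bounded in terms of the data in infinite dimensions? Also, Corollary \ref{co:explicit} and Lemma \ref{le:mult} express or estimate (L) through the unperturbed problem. Is there an exact description of this kind when the objective is nonconvex and the multipliers are not unique?

\end{document}
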